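# BIN PACKING BOUNDS FOR VEHICLE ROUTING ON TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Labbé, Laporte and Mercure bounded the optimal value $z^*$ of the Capacitated Vehicle Routing Problem on Trees, with unsplittable weights, by associating a bin packing problem with each edge. They proved that their lower bound is at least $z^*/2$. We show that it is at least $3z^*/5$ on every tree, provided the bin packing estimate is at least as strong as that of Martello and Toth. The proof is an $O(n\log n)$ heuristic which builds three solutions without reading the edge lengths. For the Martello and Toth estimate, the constant $3/5$ is best possible. We also construct trees showing that the constant cannot exceed $44/71<0.62$, even if every bin packing problem is solved exactly.

**Key words:** vehicle routing, trees, bin packing, worst case analysis.

---

An instance of the Capacitated Vehicle Routing Problem on Trees (TCVRP) is a tree $T=(V,E)$ on $n$ vertices, rooted at a depot $v_1$, with edge lengths $\ell_{ij}\ge0$, a capacity $Q$ and integer vertex weights $0\le q_k\le Q$. Vertices of positive weight are *customers*. A solution partitions the customers into *loads* of weight at most $Q$, one per vehicle. The *span* of a load is the length of the smallest subtree containing it and the depot, and its vehicle travels twice this distance. The least total distance is denoted by $z^*$.

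Write edges as $(v_i,v_j)$ with $v_i$ the parent of $v_j$, and let $V_j$ be the set of customers in the subtree rooted at $v_j$. Let $b(S)$ be the least number of bins of size $Q$ that can hold a set $S$ of customers. Labbé, Laporte and Mercure (1991) introduced the lower bound

$$\underline z=2\sum_{(v_i,v_j)\in E} b(V_j)\,\ell_{ij},\tag{1}$$

together with cheaper versions in which $b$ is replaced by an estimate. They proved that all these bounds are at least $z^*/2$. In their experiments, the version they used usually exceeded $0.97z^*$. This paper asks how far the guarantee $1/2$ can be raised.

The corresponding question is settled for splittable weights. Following Hamaguchi and Katoh (1998), Asano et al. (2001) showed that the edge bound can approach $3z^*/4$, and Becker (2018) proved that it is never smaller. For a single bin packing problem, the estimate of Martello and Toth (1990) has worst case ratio $2/3$, and that of Labbé et al. has asymptotic ratio $3/4$ (Bourjolly and Rebetez 2005).

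For unsplittable weights, Wu and Lu (2022) obtained an approximation factor below 2 on paths. On a path ending at the depot the sets $V_j$ are nested, so results on online bin packing apply. The algorithm of Balogh et al. (2019) gives $\underline z\ge3z^*/5$ on such paths, for the exact values $b(V_j)$, and the sequences of Balogh et al. (2012) limit any guarantee to $161/248\approx0.649$. On general trees, Mathieu and Zhou (2023) gave a $(3/2+\varepsilon)$-approximation algorithm. Their analysis compares its output with an optimal solution and gives no guarantee for (1). We know of no earlier improvement of the constant $1/2$ on trees.

We raise this constant to $3/5$ on all trees, using only the total weight of each $V_j$ and the number of its weights above $Q/2$. This determines the worst case of the Martello and Toth version of (1) exactly. For (1) itself, we place the worst case between $3/5$ and $44/71\approx0.6197$. Our heuristic does not improve on the factor of Mathieu and Zhou; its purpose is to certify the lower bound.

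A small example shows why branching requires a new argument. Join the depot by one edge to the centre of a star with many arms. At the end of each arm, place many tiny customers of total weight just above $Q/2$. A solution which divides the customers of some arm sends two vehicles along an edge with $b=1$. A solution which divides none sends almost $2b$ vehicles along the first edge. Hence no single solution improves on the factor 2 for all edges at once. We shall use three solutions and average them.

Section 1 defines the bounds and presents the two families of bad instances. The heuristic is described and analysed in section 2. The resulting ratios are collected in section 3.

## 1. Lower bounds

Call a customer *heavy* if its weight exceeds $Q/2$. Let $q(S)$ be the total weight of $S$, and $L(S)$ its number of heavy customers. Define

$$b_1(S)=\lceil q(S)/Q\rceil,\qquad \beta(S)=\max\{b_1(S),L(S)\}.$$

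With $S_c=\{v_k\in S: c\le q_k\le Q-c\}$, the Martello and Toth estimate can be written as

$$b_2(S)=\max_{0\le c\le Q/2}\Big\{\,|\{v_k\in S:q_k>Q-c\}|+\beta(S_c)\Big\}.$$

Taking $c=0$ shows that $b_2\ge\beta$. Labbé et al. proposed an estimate $b_3$ which also takes account of the weights between $Q/3$ and $Q/2$. We need only their inequalities $b_2\le b_3\le b$. Let $\underline z_1,\underline z_\beta,\underline z_2,\underline z_3$ be the values of (1) with these estimates in place of $b$. Then

$$\underline z_1\le\underline z_\beta\le\underline z_2\le\underline z_3\le\underline z\le z^*.\tag{2}$$

In the examples, customers at the same place are joined by edges of length zero. We bound $z^*$ by giving each customer a price so that no load has a total price above its span. This method, and the item sizes in the first example, are familiar from lower bounds for online bin packing (Yao 1980, Balogh et al. 2012).

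**Proposition 1 (limit of the Martello and Toth bound).**

For every integer $N\ge2$, there is an instance on a path with $\underline z_2/z^*\le(3N+2)/(5N)$.

**Proof.**

Let $Q=6N$. Place $2N$ customers of weight $3N+1$ at distance 1 from the depot, and $3N$ customers of weight $2N+1$ at distance 2. A load has at most two customers, and if it has two, its span is 2. Every customer can therefore be priced at 1, so that $z^*\ge10N$.

For the second unit edge, $b_2=\lceil(6N^2+3N)/(6N)\rceil=N+1$. Now consider the first. If $c>2N+1$, only the heavy customers are counted, and they contribute at most $2N$. If $c\le2N+1$, then $S_c$ contains every customer, and the term equals $\lceil(12N^2+5N)/(6N)\rceil=2N+1$. Thus $\underline z_2=2(3N+2)$. □

This example exploits the error made by $b_2$. The next one exploits only the incompatibility between optimal packings of different subtrees.

**Proposition 2 (limit of every bin packing bound).**

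For every $\varepsilon>0$, there is an instance with $\underline z/z^*<44/71+\varepsilon$.

**Proof.**

*The instance.* Let $r\ge1$ be an integer, $N$ a positive even integer, and $k=r+6$. Let $d_1<\dots<d_k$ be the numbers

$$2^{-r},\ 2^{-r+1},\ \dots,\ 1/2,\ 1,\ 2,\ 3,\ 4,\ 5,\ 6,$$

and put $d_0=d_1/2$. For $i=1,\dots,k$, we have $d_i\le2d_{i-1}$ and $d_i\le d_{i-1}+1$. Moreover,

$$D=\sum_{i=1}^k d_i=22-2^{-r},\qquad D'=\sum_{i=1}^k d_{i-1}=16-2^{-r-1}.$$

Let $M=(k+1)(2k+1)N$ and $Q=2M$. A *light* customer has weight $2k+1$. Start with a path from the depot through vertices $u_1,\dots,u_k$, where $u_i$ is at distance $d_i$ from the depot. Complete the tree as follows.

(i) For each $i$, join $u_i$ to a hub by an edge of length $2d_{i-1}-d_i$. Join the hub to $N$ tips by edges of length $d_{i-1}$. Each of these tips is at distance $3d_{i-1}$ from the depot. It holds one light customer and one *medium* customer of level $i$, of weight $M-i$.

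(ii) For each $i<k$, place at $u_i$ a total of $N$ heavy customers of level $i$, of weight $M+i+1$.

(iii) Join $u_k$ to $N$ further tips by edges of length 1. Each holds one light customer and one heavy customer of level $k$, of weight $M+1$.

Any two medium customers fit together. A heavy customer of level $i<k$ fits with a medium customer of level $j$ exactly when $j>i$. A heavy customer of level $k$ fits with every medium customer. A load contains at most two customers that are not light, and if it contains two, it has no room for a light one. The light customers have total weight $M$.

*The value of $\underline z$.* Each tip edge has $b=1$, and these edges have total length $N(D'+1)$. Each edge from the path to a hub has $b\le N/2+1$, and these edges have total length $2D'-D=10$.

The path edge entering $u_i$ has $b\le(k-i+1)N+1$. Indeed, for $i\le j<k$, match the heavy customers of level $j$ with the medium customers of level $j+1$. Match the heavy customers of level $k$ with the medium customers of level $i$, and use one more bin for the light customers. Multiplying by the lengths of the path edges and summing gives $ND+6$. Hence

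$$\underline z/2\le N(D'+1)+10(N/2+1)+ND+6\le44N+16.$$

*The value of $z^*$.* Price a medium customer of level $i$ at $2d_{i-1}$, a heavy customer of level $i$ at $d_i$, and a light customer at the length of its tip edge. We claim that the span of every load is at least its price.

Suppose a load contains a light customer but not the other customer of the same tip. Deleting that light customer reduces the span by at least its price. We may therefore assume that this does not occur. Four cases remain for a nonempty load.

(a) The load has one customer that is not light, possibly with the light customer of its tip. For a medium customer of level $i$, the span is $3d_{i-1}$. For a heavy customer of level $i$, it is $d_i$ if $i<k$ and $d_k+1$ if $i=k$. In each case the price is at most the span.

(b) The load consists of two medium customers, of levels $i\le j$. If $i=j$, the span and the price both equal $4d_{i-1}$. If $i<j$, the span is $3d_{i-1}+3d_{j-1}-d_i$. This is at least $2d_{i-1}+2d_{j-1}$, since $d_i\le d_{j-1}$.

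(c) The load consists of a medium customer of level $j$ and a heavy customer of level $i<k$. Then $i<j$, and the span is $3d_{j-1}\ge2d_{j-1}+d_i$.

(d) The load consists of a medium customer of level $j$ and a heavy customer of level $k$. The span is $d_k+1+3d_{j-1}-d_j\ge d_k+2d_{j-1}$.

This proves the claim. Summing all prices gives

$$z^*/2\ge N(D+3D'+1)=N(71-5\cdot2^{-r-1}).$$

The result follows by taking $r$ and $N$ large. □

## 2. Heuristic and upper bound

From now on, scale the weights so that $Q=1$. We construct three solutions. For a set $S$ of customers, let $\nu(S)$ be the number of loads meeting $S$, summed over the three solutions. Our aim is to obtain $\nu(V_j)\le5\beta(V_j)$ for every $j$.

Like the heuristic of Labbé et al., the procedure accumulates weights from the leaves towards the depot. Setting aside small groups of routes whose cost is covered by the weight they remove is an idea from the splittable case (Asano et al. 2001, Becker 2018). Averaging over several solutions is standard in tour partitioning (Altinkemer and Gavish 1987).

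Each nonempty $V_j$ can be formed by uniting, one at a time, the nonempty sets of the children of $v_j$ and, if $v_j$ is a customer, the set $\{v_j\}$. Call the single customers and all the sets formed in this way *clusters*. There are $O(n)$ clusters, and each one with more than one customer is the disjoint union of two smaller ones. The procedure computes a *state* for each cluster, made of three kinds of object.

**Parcels.** A parcel has a *size* in $(0,1]$. In each solution it stands for a set of customers who will travel together, and whose weight is at most that size. This set may be empty and may differ between solutions. We use the same letter for a parcel and its size. *Merging* parcels adds their sizes and unites their sets in each solution. A parcel is labelled *small*, *heavy* or *full*, and its size is then respectively at most $1/2$, above $1/2$, or above $3/4$. A state has at most two small parcels. If it has two, their sizes add up to more than $1/2$ and they are called a *pair*.

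**Blocks.** A block consumes some parcels and has a size greater than 1. It specifies three *layouts* of these parcels, called *left*, *right* and *third*. Each layout will be used in exactly one solution. A layout $(X\mid Y)$ divides the parcels into a main part $X$ and a minor part $Y$, each of total size at most 1. The minor parts of the left and right layouts have size at most $1/2$ and are called *hooks*.

Some blocks also return a new small parcel to the state. Their layouts are written $(X\mid Y\mid Z)$, where $Z$ is what the new parcel stands for in the solution using that layout.

The blocks of a state are arranged in a *row*. Reversing a row also exchanges the left and right layouts of each of its blocks.

**Duos.** A duo consumes two heavy parcels, called its *members*. Its size is the sum of theirs, and so exceeds 1.

Step 1 below is applied to single customers. For every other cluster, in bottom-up order, we pool the states of its two parts and apply steps 2 to 5. These steps use only sizes. The actual sets of customers are fixed in step 6.

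**Step 1. Initialization**

The state of a customer is one parcel, small or heavy, whose size is the customer's weight. It stands for that customer in all three solutions.

**Step 2. Combining small parcels**

If at most one of the two parts supplies small parcels, leave them unchanged. If each supplies exactly one, merge them into a small parcel when their sum is at most $1/2$, and let them form a pair otherwise.

In the remaining cases, one part supplies a pair $(x,y)$. The other supplies either a pair $(x',y')$ or a single parcel $x'$, in which case we put $y'=0$. Let $e=y+y'$.

(a) Suppose $x+x'+e\le1$, so that $y'=0$. If this sum exceeds $3/4$, merge the three parcels into a full parcel. Otherwise, merge $x'$ with the smaller of $x$ and $y$. The result is small, since $x'<1/4$ gives $x'+(3/4-x')/2<1/2$.

(b) Suppose $x+x'+e>1$, $x+e\le1$ and $x'+e\le1$. Create a block of size $x+x'+e$ with left layout $(x'+e\mid x)$ and right layout $(x+e\mid x')$. In its third layout, the smallest of $x,x',e$ is the minor part and the other two form the main part.

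(c) Otherwise $e>1/2$, so there are two pairs. Name them so that $x+e>1$ and, if $x'+e>1$ also holds, so that $x\le x'$. Create a block of size $x+e$ which returns a small parcel of size $x'$. Its layouts are as follows.

- Left: $(x'+e\mid x\mid\emptyset)$ if $x'+e\le1$, and $(x'+y'\mid y\mid x)$ otherwise.
- Right: $(x+y\mid y'\mid x')$.
- Third: the smallest of $x,y,y'$ is the minor part, the other two form the main part, and $x'$ is returned.

The blocks created in this step are *ordinary*. The minor part of the third layout of an ordinary block is its *token*. The size of a token is at most one third of the size of its block.

The two rows are joined as follows. If both parts supplied pairs, take the row of the part which supplied $(x,y)$, then the new block, then the reversed row of the other part. In all other cases, concatenate the two rows, placing on the right the row of the part which supplied a pair, if any. Then append the new block, if any, at the right end.

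**Step 3. Combining small and heavy parcels**

While there is a heavy parcel $H$ and at least one small parcel, apply the relevant rule.

(a) There is a single small parcel $x$, and $H+x\le1$. Merge them into a heavy parcel.

(b) There is a single small parcel $x$, and $H+x>1$. Create a block of size $H+x$ whose three layouts are $(H\mid x)$.

(c) There is a pair $(x,y)$, and $H+y\le1$. Create a block of size $H+x+y$. Its left and right layouts are $(H+y\mid x)$, and its third layout is $(H\mid x+y)$.

(d) There is a pair $(x,y)$, and $H+y>1$. Create a block of size $H+y$ which returns a small parcel of size $x$. Its left and right layouts are $(H\mid y\mid x)$, and its third layout is $(H\mid x+y\mid\emptyset)$.

The blocks created in this step are *heavy*. Each is appended at the right end of the row.

**Step 4. Completing a full parcel**

If there is exactly one small parcel and exactly one full parcel, and their sum is at most 1, merge them into a full parcel.

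**Step 5. Serving tokens**

Tokens are initially unserved. Repeat the following while there are at least two heavy parcels and an unserved token. Let $H$ be the smallest heavy parcel and $\tau$ the smallest unserved token. If $H+\tau>1$, end the step. Otherwise, form a duo from $H$ and any other heavy parcel, and declare $\tau$ *served* by $H$.

**Step 6. Route creation**

Take the state of the cluster of all customers and number its blocks from left to right. Odd blocks use their left layout in solution 1 and their right layout in solution 2. Even blocks do the opposite. All blocks use their third layout in solution 3. Replaying the earlier steps in order now determines the customers of every parcel and every part in each solution. Assign vehicles as follows.

- The right hook of a block and the left hook of the next block belong to the same solution, and share a vehicle.
- In solution 3, a served token shares a vehicle with the duo member which serves it.
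- If a pair remains, its two parcels share a vehicle in each solution.
- Every other part of a layout, duo member or remaining parcel receives its own vehicle in each solution where it occurs. □

**Proposition 3 (feasibility and running time).**

The procedure produces three feasible solutions in $O(n\log n)$ time. In the state of every cluster $S$, the sizes of the parcels, blocks and duos add up to $q(S)$. The numbers of heavy parcels, heavy blocks and duo members add up to $L(S)$.

**Proof.**

Every layout places each consumed parcel exactly once, and its main and minor parts have size at most 1. Every hook is a small parcel. What a layout returns never exceeds the size of the new parcel; in the left layout of step 2(c), this follows from the choice $x\le x'$. By induction, each solution contains every customer exactly once, and weights never exceed sizes. The shared vehicles of step 6 carry two hooks, two small parcels, or $H+\tau\le1$. Hence the solutions are feasible. Both identities hold in step 1 and are preserved by every rule.

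Steps 2 to 4 perform a bounded number of operations per cluster, and step 5 forms at most $n/2$ duos in all. Keep the heavy parcels and the unserved tokens in mergeable heaps. Store a row as an undirected path with two marked ends, each hook being tied to one side of its block, so that reversal and concatenation take constant time. The total time is then $O(n\log n)$. □

The next proposition shows that the state of a cluster controls the number of vehicles visiting it, whatever happens nearer the depot.

**Proposition 4 (number of visits).**

Suppose the state of a cluster $S$ has $t$ blocks, $m$ duos, $f$ full parcels, $h$ heavy parcels and $s$ small parcels. Let $\delta=1$ if $t>0$, and $\delta=0$ otherwise. Then

$$\nu(S)\le5t+5m+3f+3h+\begin{cases}3s+\delta&\text{if }s\le1,\\ 5&\text{if }s=2.\end{cases}$$

**Proof.**

For each solution, list the main and minor parts of the blocks of this state, its duo members and its parcels. Call these the *pieces*. There are $6t+6m+3(f+h+s)$ pieces in all, and those of any one solution cover $S$. No later operation divides a piece, so each is assigned to one vehicle. We follow this assignment even for pieces containing no customer.

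We now exhibit disjoint couples of pieces which share a vehicle. Each couple reduces the count by one. Consecutive blocks of the row remain consecutive, so their hooks give $t-\delta$ couples. Served tokens give $m$ more. This proves the result for $s\le1$. For $s=2$, we need $1+\delta$ further couples.

Follow the pair of $S$ through the larger clusters. Until it is consumed, its two parcels can only be enlarged, by step 2(a), and the row of $S$ stays at the right end of the current row. If the pair is merged into a full parcel or survives until step 6, its two pieces share a vehicle in all three solutions. This gives three couples.

Otherwise, the pair is consumed by a block $B$ in one of the steps 2(b), 2(c), 3(c) or 3(d). If $t>0$, then $B$ is placed next to the last block of the row of $S$. Each of these four rules has the following two properties.

(i) The hook of $B$ on the side of that row is one of the two parcels of the pair.

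(ii) Another layout of $B$ puts both parcels of the pair in the same part.

In step 2, the left layout gives (i) for $(x,y)$ and (ii) for $(x',y')$, and the right layout does the reverse. In step 3, the left layout gives (i) and the third layout gives (ii).

Property (ii) yields one couple. If $t>0$, property (i) yields another in a different solution. It consists of a piece of the pair and the outer hook of the last block of $S$, and that hook belongs to none of the earlier couples. □

**Proposition 5 (worst case behaviour of the heuristic).**

For every cluster $S$, $\ \nu(S)\le5\beta(S)$.

**Proof.**

We use the notation of Proposition 4. By step 3, $h\ge1$ implies $s=0$.

*Case 1: $h\le1$.* Proposition 4 gives $\nu(S)\le5(t+m)+3f+\gamma$, where $\gamma=1$ if $h=s=0$, $\gamma=4$ if $h+s=1$, and $\gamma=5$ if $s=2$. Let $p$ be the total size of the parcels. Blocks and duos have size greater than 1, and $S$ is nonempty. Proposition 3 therefore gives

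$$\beta(S)\ge\lceil q(S)\rceil\ge t+m+\max\{1,\lceil p\rceil\}.$$

It remains to check that $3f+\gamma\le5\max\{1,\lceil p\rceil\}$.

- If $f=0$, this holds because $\gamma\le5$.
- If $f=1$ and $h=s=0$, the left side is 4.
- If $f=1$ and $h+s\ge1$, the left side is at most 8, and $p>1$. For $s=1$, the latter follows from step 4. Otherwise, $p>3/4+1/2$.
- If $f=2$, then $p>3/2$, and the left side is at most 10 unless $s=2$. In that case it is 11, and $p>2$.
- If $f\ge3$, then $\lceil p\rceil\ge\lfloor3f/4\rfloor+1$, and it suffices that $5\lfloor3f/4\rfloor\ge3f$. This is immediate for $f=3,4$. For $f\ge5$, it follows from $\lfloor3f/4\rfloor\ge(3f-3)/4$.

*Case 2: $h\ge2$.* Here $s=0$. Let $1-g$ be the size of the smallest heavy parcel, so that $0\le g<1/2$. Since step 5 has ended, every unserved token has size greater than $g$. Put

$$\lambda=\begin{cases}5&\text{if }g\le2/5,\\ 2/g&\text{otherwise.}\end{cases}$$

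Then $4<\lambda\le5$ and $\lambda g\le2$. Give each parcel, block and duo a *value* equal to $\lambda$ times its size. Add $5-\lambda$ for a heavy parcel or a heavy block, and $2(5-\lambda)$ for a duo. By Proposition 3, the total value is

$$\lambda q(S)+(5-\lambda)L(S)\le5\beta(S).$$

The individual values satisfy the following bounds.

- A heavy parcel has value at least $\lambda(1-g)+5-\lambda\ge3$.
- A full parcel has value greater than $3\lambda/4>3$.
- A heavy block has value greater than $\lambda+5-\lambda=5$.
- An ordinary block with an unserved token has size greater than both 1 and $3g$. Its value exceeds 5 if $\lambda=5$, and exceeds 6 if $\lambda=2/g$.
- Ordinary blocks with served tokens correspond one to one with duos. Such a block and its duo together have value greater than $2\lambda+2(5-\lambda)=10$.

Summing gives $5t+5m+3f+3h\le5\beta(S)$, with strict inequality when $t>0$. Both sides are integers, so

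$$\nu(S)\le5t+5m+3f+3h+\delta\le5\beta(S).\qquad\square$$

**Corollary.**

On every instance, the length $\bar z$ of the shortest of the three solutions satisfies

$$z^*\le\bar z\le\tfrac53\,\underline z_\beta.$$

**Proof.**

A vehicle uses the edge $(v_i,v_j)$ exactly when its load meets $V_j$, and every nonempty $V_j$ is a cluster. The lengths of the three solutions therefore add up to $2\sum\nu(V_j)\ell_{ij}\le5\underline z_\beta$. □

## 3. Worst case ratios

The worst case ratio of a lower bound is the infimum of its value divided by $z^*$, over all instances with $z^*>0$. Table 1 follows from (2), Propositions 1 and 2, and the Corollary, except for its first line. There, the guarantee $1/2$ is due to Labbé et al. It is approached by placing $N$ customers of weight $N+1$ at the end of a single edge, with $Q=2N$.

**Table 1: Worst case ratios on trees**

| Bin packing estimate | Guarantee of Labbé et al. | Worst case ratio |
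|---|---|---|
| $b_1$ (total weight) | $1/2$ | exactly $1/2$ |
| $\beta$ (total weight and heavy customers) | $1/2$ | exactly $3/5$ |
| $b_2$ (Martello and Toth) | $1/2$ | exactly $3/5$ |
| $b_3$ (Labbé, Laporte and Mercure) | $1/2$ | between $3/5$ and $44/71$ |
| $b$ (exact value) | $1/2$ | between $3/5$ and $44/71$ |

Counting the heavy customers thus raises the guarantee from 50% to 60% of the optimum. Any further improvement of the bin packing estimate, including exact solution, adds less than two percentage points. In particular, no heuristic can be shown to have a factor below $71/44\approx1.614$ by comparing its length with a bound of the form (1). The exact ratios for $b_3$ and $b$ are not determined here, and it remains open whether either is strictly greater than $3/5$.
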